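# One Finding, One Cause: An Exact Condition for Occam's Razor in Monotone Belief Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Occam's razor suggests that one abnormal finding should call for at most one additional cause. We determine when Bayesian diagnosis obeys this rule, for networks of any size and depth with independent root causes, finite ordered variables, and positive influences. The criterion (*parsimony*) is local: at each node, the fractions of an outcome's probability attributable to disjoint groups of parents total at most one. Then, after *k* abnormal findings and any number of normal ones, a posterior diagnosis can be coupled with a prior one so that it always exceeds it in at most *k* causes. Admitting any other monotone interaction makes the rule fail in some network. Negative product synergy is neither necessary nor sufficient. The method also shows that every integer-valued self-bounding function of independent variables is dominated in convex order by the Poisson law of the same mean.**

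## I. Occam's Razor

A patient has a rash, a cough, and a swollen knee, and twenty other tests are normal. A physician might invoke one disease, or as many as three. She would not invoke ten. The patient may have other ailments, as anyone may, but three findings seem unable to supply a reason for more than three. This intuition does not depend on how surprising the findings are, or on how many unobserved mechanisms lie between them and the diseases.

Parsimonious covering theory [11] adopts such economy as a principle. Wellman and Henrion [13] sought its probabilistic basis in *explaining away*. They showed that two independent causes compete, given their common effect, exactly when they have negative product synergy, and they linked this competition to Occam's razor and to pruning in diagnostic search.

Competition fixes the direction in which beliefs move, but it does not limit how many causes are invoked. Suppose that a cold morning and a tired battery are independent, each with probability 0.1. A car fails to start with probability 0.0001 given neither, 0.02 given exactly one, and 1 given both. The product synergy is strictly negative. Once the car has failed, the battery is tired with probability 0.96 on a mild morning and 0.85 on a cold one, so explaining away occurs. Yet this single finding gives probability 0.73 to the presence of *both* causes. If it could add only one cause to those present anyway, that probability could not exceed 0.19, the prior probability of at least one.

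Our aim is to find the condition that separates the patient from the car. For noisy-OR networks the razor can be extracted from the van den Berg–Kesten–Reimer inequality [2], [12], since each positive finding is certified by a path from one cause. General interactions provide no such certificates. We use instead a coupling in the style of Holley [6], with a new exchange move, and a passage from local to global conditions in the spirit of Mossel and Roch [8]. The conclusion resembles the stochastic covering of Pemantle and Peres [10]. Khudiakova, Maas, and Pedrotti [7] give a continuous analog for perturbations of log-concave measures.

Section II states the razor formally. Section III identifies the condition for it and shows that the condition cannot be weakened. Section IV treats complementary causes and unordered causes, and Section V draws the consequences for search and intercausal reasoning.

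## II. Monotone Networks

Each variable takes values in a finite chain $\{0,1,\dots,h\}$, where 0 means absent or normal. The *causes* $x=(x_1,\dots,x_n)$ are independent root nodes of a Bayesian network. Every other node has a *gate*, its conditional distribution $P(c\mid y)$ given the values $y$ of its parents. A gate may ignore its parents. A gate is *monotone* if its influences are positive, that is, if $\Pr(c\ge c_0\mid y)$ is increasing in $y$ for every $c_0$. A network is monotone if all its gates are. We use "increasing" in the weak sense and write $t_+=\max(t,0)$.

For a binary effect, let $f(y)=P(1\mid y)$. As in [13], two parents have *negative additive synergy* if raising either one never enlarges the increase in $f$ obtained by raising the other, whatever the values of the remaining parents. Positive additive synergy reverses this inequality, and product synergy uses ratios in place of differences.

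A *finding* states that some node has its value in a given set. It is *normal* if the set has the form $\{0,\dots,c\}$, and *abnormal* otherwise. Evidence is always assumed to have positive probability.

**Definition 1** *(The Razor):* The posterior is *within $k$ of the prior* if there is a joint distribution for a posterior draw $X$ and a prior draw $X'$ of the causes such that, with probability one,

$$\#\{i: X_i>X'_i\}\le k .$$

For binary causes, this says that a posterior diagnosis arises from a prior one by dropping any number of causes and adding at most $k$.

## III. Parsimonious Interactions

Let $L(y)$ be the likelihood of some evidence given variables $y$. If $y$ is lowered to $y'$, the fraction of the likelihood lost is $(1-L(y')/L(y))_+$. This is the attributable fraction of epidemiology, closely related to Pearl's probability of necessity [9]. Fractions attributable to different causes can total more than one. For the car they are 0.98 and 0.98.

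**Definition 2** *(Attributable Total):* Vectors $y^1,\dots,y^m\le y$ are *separate reductions* of $y$ if each coordinate is lowered in at most one of them. For $L\ge0$, the *attributable total* $\kappa(L)$ is the least $\kappa\ge0$ such that

$$\sum_{j}\bigl(L(y)-L(y^j)\bigr)_+\le \kappa\,L(y) \tag{1}$$

for every $y$ and all separate reductions of it.

**Theorem 1** *(Counting Causes):* Let the causes be independent, and let the evidence $e$ have likelihood $L(x)$. If $k\ge\kappa(L)$ is an integer, the posterior is within $k$ of the prior. If $L$ is increasing, one can also arrange $X'\le X$. For binary causes,

$$\sum_i\bigl(\Pr(x_i=1\mid e)-\Pr(x_i=1)\bigr)_+\le\kappa(L). \tag{2}$$

All proofs are in the Appendix. The idea here is to let a prior and a posterior diagnosis evolve side by side. The posterior sometimes keeps a cause that the prior discards. Once it holds $k$ extra causes, (1) guarantees that it can release an old one at each moment when it keeps a new one.

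Theorem 1 refers to the likelihood of the whole body of evidence, which may be intractable. We need a condition that can be checked one gate at a time.

**Definition 3** *(Parsimony):* A monotone gate is *parsimonious* if $\kappa(P(c\mid\cdot))\le1$ for every value $c$.

**Theorem 2** *(Occam's Razor):* Consider a monotone network whose gates are all parsimonious. Let the evidence have likelihood $\Lambda$, a function of any of its nodes, and put $L(x)=E[\Lambda\mid x]$. Then $\kappa(L)\le\kappa(\Lambda)$. In particular, given $k$ abnormal findings and any number of normal ones, the posterior is within $k$ of the prior.

The bound does not depend on the priors, the depth, the loops in the underlying graph, or the probability of the evidence. Neither the bound nor the class of gates can be improved.

**Theorem 3** *(Necessity):*

1. Let $\Lambda\ge0$ be a nonzero function of finitely many variables, and let $\epsilon>0$. These variables can be made nodes of a parsimonious network with binary causes in which evidence with likelihood $\Lambda$ raises the expected number of present causes by more than $\kappa(\Lambda)-\epsilon$.
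2. If a monotone gate is not parsimonious, then in some network using it once, with all other gates parsimonious, a single finding produces a posterior that is not within 1 of the prior.
3. If that gate has a binary output, then networks built from copies of it and parsimonious gates allow a single finding to raise the expected number of present causes by arbitrarily large amounts.

Thus $\kappa(\Lambda)$ is exactly the supremum of the expected number of added causes, over parsimonious networks with binary causes, and $\lceil\kappa(\Lambda)\rceil$ is the least $k$ valid for all of them.

We now return to the examples. A monotone gate with binary effect $c$ and two binary parents $a,b$ is parsimonious exactly when

$$\Pr(C\mid AB)\le\Pr(C\mid A\bar B)+\Pr(C\mid \bar AB). \tag{3}$$

The car violates (3) despite its negative product synergy. A gate with probability 0.8 given both causes and 0.4 otherwise satisfies (3) despite strictly positive product synergy. The usual models of the patient are covered by the following.

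**Proposition 1:** A monotone gate with a binary effect is parsimonious if every pair of parents has negative additive synergy. Every monotone noisy-MAX gate is parsimonious.

Here a noisy-MAX outputs the largest of independent contributions, one from a leak and one from each parent, the latter stochastically increasing in the parent's value. Both classes contain the leaky noisy-OR. The first is specified by qualitative signs alone, so the razor can be applied without any numerical probabilities.

## IV. Extensions

### A. Complementary Causes

Wellman and Henrion suggest treating causes that act together, such as a cat and an allergy to cats, as a compound hypothesis. The size of the compound can be read from the signs.

**Theorem 4** *(Occam's Glue):* Consider a monotone network of binary variables. Suppose that the parents of each gate are divided into groups, with negative additive synergy within groups and positive additive synergy between groups. Give each cause weight 1, and each other node $v$ the weight

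$$w_v=\sum_{\text{groups } g}\ \max_{u\in g}w_u .$$

Then the posterior is within $k$ of the prior, where $k$ is the total weight of the nodes with abnormal findings.

An allergic reaction that needs both the allergy and the cat has weight 2. Sneezing, caused by either that reaction or a cold, has weight $\max(2,1)=2$.

### B. Unordered Causes

The exchange argument has a version that needs no ordering of values.

**Theorem 5:** Let $x_1,\dots,x_n$ be independent, with arbitrary ranges, and let $L\ge0$ satisfy $0<EL<\infty$. Suppose that there are measurable functions $L_i$, with $L_i$ not depending on $x_i$, and an integer $k\ge0$ such that

$$0\le L_i\le L,\qquad \sum_i(L-L_i)\le kL. \tag{4}$$

Then, for every $\epsilon>0$, the posterior and the prior can be coupled to differ in at most $k$ coordinates with probability at least $1-\epsilon$. For finite ranges one may take $\epsilon=0$.

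This covers one kind of dependence among causes. Suppose that the binary causes of a parsimonious network fall into independent groups of mutually exclusive alternatives, with $x_i$ naming the alternative present in group $i$. Suppose also that the evidence consists only of $k$ findings of the form $v\ge c$. Let $L_i$ be the likelihood with group $i$ switched off. Monotonicity and Theorem 2 give (4), so the evidence alters at most $k$ groups.

The theorem also has a consequence outside diagnosis. A function $Z\ge0$ of independent variables is *self-bounding* if there are $Z_i$, not depending on $x_i$, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Examples include the length of a longest increasing subsequence and the empirical Vapnik–Chervonenkis dimension. Boucheron, Lugosi, and Massart [3] proved that the exponential moments of such a function are at most those of a Poisson variable with the same mean. Taking $Z$ itself as the likelihood gives more.

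**Corollary 1:** Let $Z$ be self-bounding with mean $\lambda>0$. For every increasing $g$,

$$E[Z\,g(Z)]\le\lambda\,E[g(Z+1)]. \tag{5}$$

Hence $\Pr(Z\ge t)\le(\lambda/t)\Pr(Z\ge t-1)$ for all $t>0$. If $Z$ is integer-valued, then $E\phi(Z)\le E\phi(\mathrm{Poisson}(\lambda))$ for every convex $\phi$.

Inequality (5) says that $Z$ has a bounded size-bias coupling. Its consequences for tails and for convex order are known [1], [4]. What is new, to our knowledge, is that it holds for every self-bounding function.

## V. Search and Intercausal Reasoning

A search algorithm such as TopN [5] sums the probabilities of some diagnoses and must bound the mass of the rest. The razor supplies such a bound from the priors and a count of the abnormal findings. We identify a diagnosis with its set of present causes.

**Corollary 2:** Consider a parsimonious monotone network with binary causes, given $k$ abnormal findings and any number of normal ones.

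1. Let $\mathcal H$ be a family of diagnoses, closed under taking subsets, with prior probability at least $1-\epsilon$. The diagnoses obtained by adding at most $k$ causes to a member of $\mathcal H$ have posterior probability at least $1-\epsilon$.
2. If every cause has prior probability below $1/(k+2)$, every most probable diagnosis has at most $k$ causes.
3. Suppose that all findings have the form $v\ge c$. On learning the values of any set of causes, the probabilities of the other causes rise by at most $k$ in total and fall by at most $k$ in total.

For instance, if the priors sum to one, the diagnoses with $k+m$ or more causes have total posterior probability at most $1/m!$. A search confined to $k+6$ causes therefore misses less than 0.0002 of the posterior, however improbable the case. This limits the diagnoses to be examined. It does not make the likelihood of each one easy to compute.

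The third part concerns intercausal reasoning itself. With several findings, influences among causes can have either sign, even if all synergies are negative [13]. Their total size is nevertheless bounded by the number of findings.

All these bounds come from comparison with the prior. They do not say that each successive finding changes the current diagnosis by one cause. If a single disease explains $k$ symptoms, one normal test that excludes it may bring in $k$ others.

## VI. Conclusions

Explaining away and Occam's razor depend on different properties of a causal interaction. Product synergy determines whether two causes compete. The attributable total determines how many causes the evidence can call for.

In monotone networks with independent causes, the parsimonious gates preserve the bound of one cause per abnormal finding through any amount of hidden structure, and no further gate can be added to them. For binary effects, negative additive synergy suffices, so qualitative knowledge alone can certify a quantitative limit on diagnostic search.

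## Appendix
## Proofs

**Theorem 1:** If $\kappa(L)\le k$, the posterior is within $k$ of the prior.

*Proof:* First let the causes be binary, with priors $p_i$. Write $\mu$ for the prior and $\nu\propto L\mu$ for the posterior. We use only

$$\sum_{i\in S}\bigl(L(S)-L(S-i)\bigr)_+\le\kappa L(S),\qquad \kappa\le k. \tag{6}$$

Adding a positive constant to $L$ preserves (6), and the conclusions pass to limits by compactness. We may therefore assume $L>0$ and $0<p_i<1$. For $i\in S$, put

$$r_i=\frac{L(S-i)}{L(S)},\qquad a_i=(1-r_i)_+ ,$$

so that $\sum_{i\in S}a_i\le\kappa$. Let $o_i=p_i/(1-p_i)$.

Consider two continuous-time chains on sets. Each adds an absent cause $i$ at rate $o_i$. The chain $T$ deletes a present cause at rate 1, and the chain $S$ deletes $i$ at rate $r_i$. Both are irreducible. By detailed balance, their stationary laws are $\mu$ and $\nu$, respectively.

We couple them on the pairs for which $D=S\setminus T$ has at most $k$ elements. The basic moves are as follows.

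1. At rate $o_i$, add $i$ to whichever sets lack it.
2. For $i\in S\cap T$, delete $i$ from both at rate $\min(1,r_i)$, and from $S$ alone at rate $(r_i-1)_+$.
3. For $i\in T\setminus S$, delete $i$ from $T$ at rate 1.
4. For $i\in S\cap T$, delete $i$ from $T$ alone at rate $a_i$.
5. For $j\in D$, delete $j$ from $S$ at rate $r_j$.

These give each chain its proper rates, and only move 4 enlarges $D$. When $|D|=k$,

$$A:=\sum_{i\in S\cap T}a_i\ \le\ k-\sum_{j\in D}a_j\ =\ \sum_{j\in D}(1-a_j)\ \le\ \sum_{j\in D}r_j=:R. \tag{7}$$

If $A=0$, nothing needs changing. Otherwise, in such a state, replace moves 4 and 5 by two others:

- For $i\in S\cap T$ and $j\in D$, at rate $a_ir_j/R$, delete $i$ from $T$ and $j$ from $S$ simultaneously.
- For $j\in D$, at rate $r_j(1-A/R)$, delete $j$ from $S$ alone.

Each chain keeps its proper rates. The simultaneous move changes $D$ to $D-j+i$, so $|D|\le k$ is preserved. Any stationary law of this finite coupled chain has marginals $\nu$ and $\mu$, as required. If $L$ is increasing, then $r_i\le1$, the pairs with $T\subseteq S$ form a closed set, and we take a stationary law on that set.

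For (2), let $\nu_i=\nu(i\in S)$. Balancing additions and deletions of $i$ gives

$$o_i(1-\nu_i)=E_\nu[r_i;\,i\in S]\ge\nu_i-E_\nu[a_i;\,i\in S].$$

Hence $\nu_i-p_i\le(1-p_i)E_\nu[a_i;\,i\in S]$. Take positive parts and sum over $i$.

Finally, represent a many-valued cause $x_i$ by independent bits $(i,h)$, $h\ge1$, with probabilities $\Pr(x_i=h\mid x_i\le h)$, chosen arbitrarily if the condition has probability zero. The highest $h$ whose bit is on, or 0 if there is none, has the law of $x_i$. Deleting a bit changes $x_i$ only if it is the highest one. Single-bit deletions are therefore separate reductions of $x$, and (6) holds for the bits. If $X_i>X_i'$, the highest bit of $X_i$ lies in $S\setminus T$, so this happens for at most $k$ indices. Also, $T\subseteq S$ implies $X'\le X$. □

Theorems 2 and 4 share a construction.

**Lemma 1:** In a monotone network, assign integers $w_v\ge0$ to the nodes, with $w_v=1$ at causes. Suppose that each gate satisfies

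$$\sum_j\bigl(P(c\mid y)-P(c\mid y^j)\bigr)_+\le w_vP(c\mid y)\quad\text{for all }c \tag{8}$$

whenever $y^1,\dots,y^m\le y$ and each parent $u$ is lowered in at most $w_u$ of them. Let $x^1,\dots,x^m$ be separate reductions of $x$. Then there are jointly distributed states $Y,Y^1,\dots,Y^m$ of the network, with the laws determined by $x,x^1,\dots,x^m$, such that $Y^j\le Y$ and each node $v$ is lowered in at most $w_v$ of them.

*Proof:* Proceed in topological order. At a gate $v$, let $P$ and $P^j$ be its distributions given the parent values already constructed. Draw $Y_v=c$ from $P$, and put

$$\alpha_j=(P(c)-P^j(c))_+/P(c).$$

These numbers lie in $[0,1]$ and total at most $w_v$, by (8). Choose a random set $J$ with $|J|\le w_v$ and $\Pr(j\in J)=\alpha_j$. To do so, lay half-open intervals of lengths $\alpha_j$ end to end from 0, and select those meeting $U+\mathbb Z$, with $U$ uniform on $[0,1)$.

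For $j\notin J$, set $Y^j_v=c$. For $j\in J$, use the measures $(P-P^j)_+$ and $(P^j-P)_+$. They have equal mass, and their upper tails differ by the same amounts as those of $P$ and $P^j$. By monotonicity, the first stochastically dominates the second. Draw $Y^j_v\le c$ from their quantile coupling, conditional on $c$.

Given everything constructed at earlier nodes, $Y_v^j$ has law $\min(P,P^j)+(P^j-P)_+=P^j$. This completes the induction. □

**Theorem 2:** In a parsimonious monotone network, $\kappa(L)\le\kappa(\Lambda)$.

*Proof:* Lemma 1 applies with all weights 1, so the $Y^j$ are separate reductions of $Y$. Therefore

$$\sum_j\bigl(L(x)-L(x^j)\bigr)_+\le E\sum_j\bigl(\Lambda(Y)-\Lambda(Y^j)\bigr)_+\le\kappa(\Lambda)\,L(x). \tag{9}$$

Now let $\Lambda$ be the indicator that all the findings hold. A reduction cannot falsify a normal finding, and each abnormal finding is falsified by at most one of a family of separate reductions. Thus $\kappa(\Lambda)\le k$, and Theorem 1 applies. □

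**Theorem 3:** The value $\kappa(\Lambda)$ can be approached, and any monotone gate that is not parsimonious breaks the razor in some network.

*Proof:* For part 1, choose $y$ with $\Lambda(y)>0$ and separate reductions $y^1,\dots,y^m$ giving equality in (1) with $\kappa=\kappa(\Lambda)$. Discard those with $\Lambda(y^j)\ge\Lambda(y)$.

Introduce binary switches $b_1,\dots,b_m$. A variable $u$ lowered in $y^j$ takes the value $y_u$ if $b_j=1$, and $y^j_u$ otherwise. All other variables are held at their values in $y$. These gates are monotone and have at most one parent, so they are parsimonious.

Let $G(q_1,\dots,q_m)$ be the expectation of $\Lambda$ when the switches are independent with probabilities $q_j$. This function is multilinear. At $(1,\dots,1)$ it has value $\Lambda(y)$ and partial derivatives $\Lambda(y)-\Lambda(y^j)$. We can therefore fix $0<q<1$ with $G(q,\dots,q)>0$ and

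$$\rho:=\frac{q\sum_j\partial_jG(q,\dots,q)}{G(q,\dots,q)}>\kappa(\Lambda)-\epsilon .$$

Give each switch its own $M^2$ causes, each with prior $\pi=q/M$. If $N_j$ of them are present, let $b_j=1$ with probability $Q_j=\min(1,N_j/M)$. This gate is parsimonious by Proposition 1. The likelihood is $L=G(Q_1,\dots,Q_m)$.

The evidence changes the probability of a cause by $\pi(1-\pi)E[\Delta L]/EL$, where $\Delta L$ is the change in $L$ on switching that cause from absent to present. For a cause of $b_j$,

$$\Delta L=M^{-1}\,\mathbf 1\{N_j'<M\}\,\partial_jG(Q_1,\dots,Q_m),$$

where $N_j'$ counts the other present causes of $b_j$. Summing over all causes, the expected number present rises by

$$\frac{q(1-\pi)\sum_jE\bigl[\mathbf 1\{N_j'<M\}\,\partial_jG(Q)\bigr]}{E\,G(Q)} .$$

As $M\to\infty$, both $N_j/M$ and $N_j'/M$ tend to $q$ in probability. The increase therefore tends to $\rho$.

For part 2, choose $c$ with $\kappa(P(c\mid\cdot))>1$. Apply part 1 to this function, attach the gate, and observe the value $c$. For small $\epsilon$ the expected number of causes rises by more than 1, which is impossible for a posterior within 1 of the prior.

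For part 3, monotonicity forces $c=1$. Fix $\rho'>1$ such that the network just built has an increase of at least $\rho'$ for all large $M$. Suppose that, in some network $B$, observing a binary node $z=1$ raises the expected number $N$ of present causes by $\sigma>0$. A single uncertain cause provides a first example.

Append a node $z'$ with $\Pr(z'=1\mid z)=\theta z$. Observing $z'=1$ gives the same posterior on causes as observing $z=1$. For large $M$, choose $\theta$ so that $\Pr(z'=1)=\pi$. Then

$$E[N\mid z']=EN+\sigma\,\frac{z'-\pi}{1-\pi}.$$

Replace each cause in the network of part 2 by the node $z'$ of an independent copy of $B$. The final finding depends on these copies only through their nodes $z'$. It therefore raises the expected total number of causes by at least $\rho'\sigma/(1-\pi)\ge\rho'\sigma$. Iterating makes the increase arbitrarily large. □

**Proposition 1:** Monotone gates with a binary effect and negative additive synergy are parsimonious, as are monotone noisy-MAX gates.

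*Proof:* For a binary effect, the terms for $c=0$ vanish by monotonicity. For $c=1$, apply the reductions cumulatively: $z^0=y$ and $z^j=\min(z^{j-1},y^j)$. They involve disjoint sets of parents, so negative additive synergy gives

$$f(y)-f(y^j)\le f(z^{j-1})-f(z^j).$$

The right sides sum to at most $f(y)$.

For a noisy-MAX, couple each parent's contributions by quantiles. Reduction $j$ changes the output only if it lowers every contribution attaining the maximum, which at most one $j$ can do. The difference $P(c\mid y)-P(c\mid y^j)$ is at most the probability that the output is $c$ and reduction $j$ changes it. These events are disjoint, so the positive differences total at most $P(c\mid y)$. □

**Theorem 4:** With grouped synergies, the posterior is within the total weight of the abnormal findings.

*Proof:* We verify (8), for which only $c=1$ matters. Let $Y$ be the set of present parents, and let $A_j\subseteq Y$ be those removed by reduction $j$. Removing the groups' portions one after another and using positive synergy between groups gives

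$$f(Y)-f(Y\setminus A_j)\le\sum_g\bigl[f(Y)-f(Y\setminus(A_j\cap g))\bigr].$$

Fix a group $g$. Starting from $Y\setminus g$, add the members of $Y\cap g$ in a fixed order, and let $d_u\ge0$ be the increase in $f$ on adding $u$. Then $\sum_u d_u\le f(Y)$. By negative synergy within $g$, omitting some members can only enlarge the increases due to the others. Hence

$$f(Y)-f(Y\setminus(A_j\cap g))\le\sum_{u\in A_j\cap g}d_u .$$

Each $u$ lies in at most $w_u$ of the sets $A_j$, so the sum over $j$ is at most $f(Y)\max_{u\in g}w_u$. Summing over groups gives (8).

In the coupling of Lemma 1, if $Y$ satisfies the findings, at most $k$ of the $Y^j$ fail to. The calculation (9) gives $\kappa(L)\le k$, and Theorem 1 applies. □

**Theorem 5:** Under (4), the posterior and the prior can be coupled to differ in at most $k$ coordinates, up to probability $\epsilon$.

*Proof:* On $\{L>0\}$, put $r_i=L_i/L$ and $a_i=1-r_i$. To *refresh* a coordinate means to redraw it from its prior, and $E_i$ denotes the corresponding averaging operator. The chain that refreshes $x_i$ at rate $r_i(x)$ stays in $\{L>0\}$. It is reversible for the posterior $\nu$, because $Lr_i=L_i$ does not depend on $x_i$.

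Augment its state by a set $D$ of at most $k$ coordinates, with these moves.

1. For $i\notin D$, at rate $r_i$, refresh $x_i$.
2. For $i\notin D$, at rate $a_i$, add $i$ to $D$.
3. For $j\in D$, at rate $r_j$, refresh $x_j$ and remove $j$ from $D$.

When $|D|=k$, (4) gives $A:=\sum_{i\notin D}a_i\le\sum_{j\in D}r_j=:R$. If $A>0$ in such a state, perform moves 2 and 3 together at rate $a_ir_j/R$, move 3 alone at rate $r_j(1-A/R)$, and never move 2 alone. The rates for $x$ are unchanged, and $|D|\le k$ is preserved.

Start with $X_0\sim\nu$ and $D_0=\emptyset$. Then $X_t\sim\nu$ for all $t$. Obtain $X_t'$ from $X_t$ by refreshing the coordinates in $D_t$, so that the two differ in at most $k$ places.

To find the law of $X'_t$, take a bounded $g$ and put $H(x,D)=(E_Dg)(x)$, where $E_D=\prod_{j\in D}E_j$. After move 3 alone, the expected value of $H$ is unchanged. After move 1 or 2 at $i$, it is $(E_{D+i}\,g)(x)$. The same is true when move 2 is combined with move 3, since $E_jE_{D+i-j}=E_{D+i}$. The moves at $i$ have total rate $r_i+a_i=1$. The generator therefore sends $H$ to

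$$\sum_{i\notin D}(E_{D+i}\,g-E_Dg)=E_D\,\mathcal Gg,\qquad \mathcal G=\sum_i(E_i-I).$$

Hence $\frac{d}{dt}E\,g(X'_t)=E\,(\mathcal Gg)(X'_t)$. As $\mathcal G$ is bounded, $X_t'$ has the law obtained from $\nu$ by refreshing every coordinate at rate 1 for time $t$. This law is within $ne^{-t}$ of the prior in total variation. Take $t$ large and use a maximal coupling. For finite ranges, compactness allows $\epsilon=0$. □

**Corollary 1:** Self-bounding functions satisfy (5), and integer-valued ones are dominated by the Poisson law in convex order.

*Proof:* Changing one coordinate changes $Z$ by at most 1, so $Z$ is bounded. The definition also implies $Z_i\ge0$. Apply Theorem 5 with $L=Z$ and $k=1$. Then $Z(X)\le Z(X')+1$ with probability at least $1-\epsilon$, while $E\,g(Z(X))=E[Zg(Z)]/\lambda$. Letting $\epsilon\to0$ gives (5). Taking $g=\mathbf 1_{[t,\infty)}$ gives the tail bound.

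For convex order we use the thinning argument of [4]. The means agree, so it suffices to treat $\phi(z)=(z-t)_+$. Let $W_{z,s}$ be the sum of independent $\mathrm{Binomial}(z,s)$ and $\mathrm{Poisson}((1-s)\lambda)$ variables. The function

$$h(z)=E[\phi(W_{z,s}+1)-\phi(W_{z,s})]$$

is increasing; set $h(-1)=h(0)$. Differentiating and applying (5),

$$\frac{d}{ds}E\,\phi(W_{Z,s})=E[Z\,h(Z-1)]-\lambda\,E\,h(Z)\le0 .$$

Since $W_{Z,1}=Z$ and $W_{Z,0}$ is Poisson with mean $\lambda$, the result follows. □

**Corollary 2:** The three bounds of Section V hold.

*Proof:* Let $S$ and $T$ be the coupled posterior and prior diagnoses. If $T\in\mathcal H$, then $S\cap T\in\mathcal H$, and $S$ has at most $k$ further members. This proves part 1.

For part 2, a most probable diagnosis $S$ satisfies $L(S-i)\le o_iL(S)$ for each $i\in S$. By (6), $\sum_{i\in S}(1-o_i)\le k$. Every term exceeds $k/(k+1)$, so there are at most $k$ terms.

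For part 3, $L$ is increasing, and learning the values of some causes merely replaces their priors by 0 or 1. By Theorem 1, both before and after this information arrives, each remaining cause has probability at least its prior, and the excesses total at most $k$. The total rise is at most the later total excess, and the total fall is at most the earlier one. □

## References

[1] R. Arratia and P. Baxendale, "Bounded size bias coupling: A Gamma function bound, and universal Dickman-function behavior," *Probab. Theory Related Fields*, vol. 162, 2015.

[2] J. van den Berg and H. Kesten, "Inequalities with applications to percolation and reliability," *J. Appl. Probab.*, vol. 22, 1985.

[3] S. Boucheron, G. Lugosi, and P. Massart, "A sharp concentration inequality with applications," *Random Structures Algorithms*, vol. 16, 2000.

[4] F. Daly, "Negative dependence and stochastic orderings," *ESAIM Probab. Statist.*, vol. 20, 2016.

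[5] M. Henrion, "Search-based methods to bound diagnostic probabilities in very large belief nets," in *Proc. Seventh Conf. Uncertainty Artificial Intell.*, 1991, pp. 142–150.

[6] R. Holley, "Remarks on the FKG inequalities," *Commun. Math. Phys.*, vol. 36, 1974.

[7] K. A. Khudiakova, J. Maas, and F. Pedrotti, "$L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model," arXiv preprint, 2024.

[8] E. Mossel and S. Roch, "On the submodularity of influence in social networks," in *Proc. ACM Symp. Theory Comput.*, 2007.

[9] J. Pearl, "Probabilities of causation: Three counterfactual interpretations and their identification," *Synthese*, vol. 121, 1999.

[10] R. Pemantle and Y. Peres, "Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures," *Combin. Probab. Comput.*, vol. 23, 2014.

[11] Y. Peng and J. A. Reggia, *Abductive Inference Models for Diagnostic Problem-Solving*. New York: Springer-Verlag, 1990.

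[12] D. Reimer, "Proof of the van den Berg–Kesten conjecture," *Combin. Probab. Comput.*, vol. 9, 2000.

[13] M. P. Wellman and M. Henrion, "Explaining 'explaining away'," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 15, 1993.
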